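# Sparsistent Functional Regression without Design Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to select, among many functional covariates observed with noise on a grid, the few that enter a linear model for a real response. The sparsistency theorem for the FuSSO of Oliva et al. rests on eigenvalue and incoherence conditions. We remove both. For arbitrary deterministic curves in high dimension, we determine up to constants how far the true regression must lie from every wrong model for the support to be recoverable. The upper bound is attained by an exhaustive search that does not know the sparsity. The lower bound uses designs built from expander codes. We also show that the FuSSO itself needs no eigenvalue condition, and that its grid need not grow with the number of covariates.

## 1 Introduction

Many studies now record thousands of curves on each subject, for example one per voxel of a brain image. Curves from nearby sources may be almost collinear, and each is seen only through finitely many noisy values. One would still like to know which of them matter for a response.

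Oliva et al. [1] model the response as $Y=\sum_{j\le p}\langle f_j,g_j\rangle+\epsilon$, where only $s$ of the $g_j$ are nonzero. Their estimator, the FuSSO, is a Group-LASSO on estimated Fourier coefficients. Their main theorem gives sparsistency under eigenvalue bounds, an incoherence bound, and a list of rate conditions on the sample size $N$ and the grid size $n$.

In this paper we ask what is possible when nothing is assumed about the dependence among the curves. The difficulty of an instance is then measured by its *margin* $\tau$, the distance from the true regression to the nearest wrong model that is no larger than the true one.

We make three contributions. First, we give a selector that recovers the support for every design once $\tau^2$ exceeds a multiple of
$$
\frac{sL}{N}+\min\Big\{s\Big(\frac{\sqrt L}{N}\Big)^{\frac{8\gamma+2}{8\gamma+3}},\sqrt{\frac{sL}N}\Big\}+\Big(\sqrt{\frac sn}+\frac sn\Big)\sqrt{\frac{sL}N}+\frac{s^2}{n^{2\gamma}},
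$$
where $\gamma$ is the smoothness and $L=\log(epN/s)$ (Theorem 1). Second, we show that every term is necessary, with $L=\log(ep/s)$ (Theorem 2). The bounds match whenever $p/s$ is at least a fixed power of $N$. Third, we prove a finite-sample guarantee for the FuSSO itself that keeps incoherence but drops the eigenvalue bounds (Theorem 3).

## 2 Related Work

Eigenvalue conditions like those of [1] also appear in [2]. Roche [3] shows that restricted eigenvalue conditions fail in infinite dimension. We note in Section 4.1 that the hypotheses of [1] have a related problem.

The closest selection theorem is that of Guo, Li and Hsing [4] for a functional elastic net. They assume fully observed Gaussian curves, an irrepresentable condition, diagonal dominance on the support, and $s\lesssim\sqrt N$. They find the covariates with $\operatorname{Var}\langle f_j,g_j\rangle\gtrsim s\log p/N+s/\sqrt N$. Wu, Luo and Zhang [5] extend this estimator to generalized models and add an information criterion, again under covariance conditions.

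On a fine grid, our Corollary 2 needs a squared margin of order at most $sL/N+sN^{-(4\gamma+1)/(4\gamma+2)}$, under arbitrary dependence. The squared margin is comparable to the smallest of the variances above when sparse sets of covariates are well conditioned. We assume more smoothness than [4], and our selector is not convex. Minimax estimation with one discretely observed covariate is studied in [6].

For real covariates observed exactly, selection under a margin condition alone is developed in [7, 8, 9]. Those works project onto linear spans and let the required separation grow with the number of misplaced variables. Here one curve may span $\mathbb R^N$, and the design is not observed. Hirshberg [10] studies least squares with noisy covariates and no eigenvalue condition, with estimation as the goal.

We borrow several tools.

- Subtracting the noise variance from a squared loss is standard with noisy covariates [11].
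- Testing rates appear for one functional covariate in [12], for variable selection in [13], and for convex null hypotheses in [14].
- Our choice of model size follows Lepskii [15].
- Our codes are those of Tanner [16] and Sipser and Spielman [17]. Encoding constraints as sparse approximation goes back to hardness proofs such as [18].
- Theorem 3 uses the witness method [19, 1] and a sensitivity in the spirit of [20]. See [21] for the uncorrected LASSO with noisy real covariates.

## 3 Model

The curves $f_j^{(i)}$ on $[0,1]$ are deterministic and unknown. For $i\le N$, $j\le p$ and $k\le n$, with $n,p\ge2$, we observe
$$
Y_i=(\mathcal Ag)_i+\epsilon_i,\qquad (\mathcal Ag)_i=\sum_{j}\langle f^{(i)}_j,g_j\rangle,\qquad y^{(i)}_{jk}=f_j^{(i)}(k/n)+\xi^{(i)}_{jk}.
$$
The errors $\epsilon_i\sim\mathcal N(0,\sigma^2)$ and $\xi_{jk}^{(i)}\sim\mathcal N(0,\sigma_\xi^2)$ are independent, with $\sigma>0$ and $\sigma_\xi\ge0$. Let $S=\{j:g_j\ne0\}$ and $s=|S|$, with $1\le s\le N$.

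Let $\varphi_1=1$, $\varphi_{2k}=\sqrt2\cos(2\pi k\,\cdot)$ and $\varphi_{2k+1}=\sqrt2\sin(2\pi k\,\cdot)$. For $\gamma\ge1$ put $c_1=1$, $c_{2k}=c_{2k+1}=(2k)^\gamma$, and $\|f\|_\gamma^2=\sum_m c_m^2\langle f,\varphi_m\rangle^2$. For $m<n$ the estimated coefficients are
$$
\tilde\alpha^{(i)}_{jm}=\frac1n\sum_k\varphi_m(k/n)\,y^{(i)}_{jk}.
$$
Write $\nu^2=\sigma_\xi^2/n$, $\langle a,b\rangle_N=a^Tb/N$ and $\|a\|_N^2=\langle a,a\rangle_N$. Unmarked norms are Euclidean or operator norms.

Define
$$
\Psi(t,L)=q+\min\Big\{t\Big(\frac{\sqrt L}N\Big)^{\frac{8\gamma+2}{8\gamma+3}},\sqrt q\Big\}+(v+v^2)\sqrt q+\frac{t^2}{n^{2\gamma}},\qquad q=\frac{tL}N,\quad v^2=t\nu^2 .
$$
Let $L_t=\log(epN/t)$ and $\Psi_t=\Psi(t,L_t)$, which increases with $t\le p$. Call a nonempty set $T$ *admissible* if $\Psi_{|T|}\le1$.

**A score for each support.** Let $T$ be admissible, $t=|T|$ and $\mu=\Psi_t/t$. Call $m<n$ *low* if $\nu^2/c_m^2>\mu$, and *high* otherwise. There are few low frequencies, so we can afford to fit them after correcting for noise. At high frequencies the noise is harmless, but overfitting must be corrected.

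For $j\in T$, let $U_j$ and $Z_j$ have the columns $(\tilde\alpha^{(i)}_{jm}/c_m)_{i\le N}$ with $m$ low and high respectively. Let $U$ and $Z$ be their concatenations over $T$; either may be empty. Put
$$
\mathcal U=\{(u_j)_{j\in T}:\|u_j\|\le1\},\qquad \mathcal W=\{\mu,2\mu,\dots,N^4\mu\}^T,
$$
$$
P_w=\Big(I+\sum_{j\in T}\frac{Z_jZ_j^T}{Nw_j}\Big)^{-1},\qquad \sigma^2(u)=\sigma^2+\nu^2\sum_{j,m}\frac{u_{jm}^2}{c_m^2}.
$$
The score is $R(T)=\min_{u\in\mathcal U}\max_{w\in\mathcal W}\hat F(u,w)$, where
$$
\hat F(u,w)=\langle Y-Uu,P_w(Y-Uu)\rangle_N-\sigma^2(u)\frac{\operatorname{tr}P_w}N-\sum_{j\in T}w_j(1-\|u_j\|^2).
$$

**The selector.** Accept an admissible $T$ if $R(T)\le R(T')+2C_0\Psi_{|T'|}$ for every admissible $T'$ with $|T'|\ge|T|$. Here $C_0$ is the constant of Proposition 1. Let $\hat S$ be an accepted set of smallest size, or $\emptyset$ if there is none. The rule uses $\gamma$, $\sigma$ and $\sigma_\xi$, but neither $s$ nor $\tau$.

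## 4 Theory

We first show that $R(T)$ tracks the squared distance from the true regression to the model $T$. We then construct hard designs, and finally return to the FuSSO. Unless stated otherwise, $c,C>0$ depend only on $\gamma$ and $\sigma$ and may change from line to line.

### 4.1 Assumptions

We assume only smoothness: for all $j$,
$$
\frac1N\sum_i\|f_j^{(i)}\|_\gamma^2\le1,\qquad \|g_j\|_\gamma\le1. \tag{1}
$$
Any other known radius reduces to this one by rescaling. In [1] the bound is imposed on each curve separately. Define
$$
d(T)=\inf\{\|\mathcal Ag-\mathcal Ag'\|_N:\ \|g'_j\|_\gamma\le1,\ g_j'=0\text{ for }j\notin T\},\qquad \tau=\min_{|T|\le s,\ T\ne S}d(T).
$$
Thus $\tau>0$ says exactly that $S$ is the unique smallest support that represents $\mathcal Ag$ within the parameter space. Deleting one $g_j$ shows that $\tau\le1$.

The hypotheses of [1], taken literally, cannot all hold. At truncation level $M_n$, the Gram matrix of the support has a diagonal entry at most $c_{M_n}^{-2}$. A fixed positive lower bound on its eigenvalues therefore keeps $M_n$ bounded. But [1] also assumes $s^{3/2}M_n^{1/2-2\gamma}/\rho_N^*\to0$, where the signal level $\rho^*_N$ is bounded, and this forces $M_n\to\infty$.

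### 4.2 Sparsistency

**Theorem 1.** *If (1) holds and $\tau^2\ge C\Psi_s$, then $\mathbb P(\hat S=S)\ge1-C/(pN)$.*

**Theorem 2.** *Let $p\ge2s$, $N\ge Cs$ and $0<\tau_0^2\le c\min\{1,\Psi(s,\log(ep/s))\}$. For every selector there is an instance satisfying (1), with $|S|=s$ and $\tau\ge\tau_0$, on which it errs with probability at least $1/8$.*

**Corollary 1.** *Let $N\to\infty$ with $s=o(N)$ and $p\ge sN^{a}$, where $a>0$ and $\sigma_\xi>0$ are fixed. Sparsistency, uniformly over $\{\tau\ge\tau_0\}$, is possible for every fixed $\tau_0>0$ if and only if*
$$
\frac{s}{n^\gamma}\to0\qquad\text{and}\qquad\Big(1+\frac sn\Big)^2\frac{s\log(p/s)}N\to0 .
$$

Indeed, the rates in the two theorems then have the same order, and these two limits are equivalent to $\Psi_s\to0$. The theorems also cover vanishing margins. In the example of [1], where $s=O(1)$, $\gamma=2$ and $n=\sqrt N$, the threshold for $\tau^2$ is $L/N+\sqrt L\,N^{-3/4}$.

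**Corollary 2.** *Suppose that the tuples $(f^{(i)}_j)_{j\le p}$ are i.i.d. centered Gaussian, independent of the errors, with $\mathbb E\|f_j\|_\gamma^2\le1/2$. Suppose also that $\|g_j\|_\gamma\le1$ and $s\le N^{4\gamma/(4\gamma+1)}$. Then Theorem 1 holds with $\tau$ replaced by the population margin $\bar\tau$, defined using $(\mathbb E\|\cdot\|_N^2)^{1/2}$.*

#### 4.2.1 Lemmata

The lemmas and Corollary 2 are proved in the Supplemental Materials.

**Lemma 1.** *The errors $\tilde\alpha^{(i)}_{jm}-\mathbb E\tilde\alpha^{(i)}_{jm}$, $m<n$, are i.i.d. $\mathcal N(0,\nu^2)$. For a function $f$, let $\alpha_m=\langle f,\varphi_m\rangle$ and $\bar\alpha_m=n^{-1}\sum_k\varphi_m(k/n)f(k/n)$. Then*
$$
\sum_{m<n}(\bar\alpha_m-\alpha_m)^2\le Cn^{-2\gamma}\|f\|^2_\gamma,\qquad \sum_{m<n}c_m^2\bar\alpha_m^2\le C\|f\|_\gamma^2,
$$
$$
\Big|\langle f,g\rangle-\sum_{m<n}\bar\alpha_m\langle g,\varphi_m\rangle\Big|\le Cn^{-\gamma}\|f\|_\gamma\|g\|_\gamma .
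$$

**Lemma 2.** *Let $\Xi$ be a standard Gaussian matrix with $k$ rows and $\zeta$ a standard Gaussian vector. Let $D$ and $K\succeq0$ be fixed matrices, and $x>0$.*

*(a) With probability at least $1-e^{-x}$, $\|\Xi D\|\le C(\|D\|_F+\|D\|\sqrt{k+x})$.*

*(b) With probability at least $1-2e^{-x}$, $|\zeta^TK\zeta-\operatorname{tr}K|\le2\|K\|_F\sqrt x+2\|K\|x$.*

For the next three lemmas fix an admissible $T$ of size $t$. Write $L,q,v,\Psi$ for their values at $(t,L_t)$, and put $x=6tL$. Since $q\le\Psi\le1$,
$$
x\le6N,\qquad (1+v^2)q\le\Psi,\qquad (1+v^2)v^2q\le\Psi^2. \tag{2}
$$
Split $U=\bar U+G$ into mean and noise. Then $Y-Uu=r(u)+e(u)$, where $r(u)=\mathcal Ag-\bar Uu$ and $e(u)=\epsilon-Gu$. Define
$$
h(u)=\min\{\|r(u)-Zz\|_N:\ \|z_j\|^2\le1-\|u_j\|^2\text{ for }j\in T\},
$$
$$
F(u,w)=\langle r(u),P_wr(u)\rangle_N-\sum_jw_j(1-\|u_j\|^2),\qquad R_0=\|\epsilon\|_N^2-\sigma^2 .
$$
Note that $R_0$ does not depend on $T$.

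**Lemma 3.** *There is an event $\mathcal B$, determined by $Z$ and of probability at least $1-3e^{-x}$, on which*
$$
\big|\min_{u\in\mathcal U}h(u)-d(T)\big|\le C\sqrt\Psi,\qquad \|Z\|^2\le CNt,\qquad \max_{w\in\mathcal W}x\operatorname{tr}(I-P_w)\le CN^2\Psi^2 .
$$

**Lemma 4.** *Given $Z$, on $\mathcal B$, the following holds with probability at least $1-Ce^{-2tL}$. For all $u\in\mathcal U$ and $w\in\mathcal W$,*
$$
|\hat F(u,w)-R_0-F(u,w)|\le C\Psi+C\sqrt\Psi\,\|P_wr(u)\|_N .
$$

**Lemma 5.** *For all $u\in\mathcal U$ and $w\in\mathcal W$,*
$$
F(u,w)\le h(u)^2-\big(\|P_wr(u)\|_N-h(u)\big)^2 .
$$
*On $\mathcal B$, for every $u\in\mathcal U$ there is a $w\in\mathcal W$ with $F(u,w)\ge h(u)^2-C\Psi$.*

The last two lemmas serve the lower bound.

**Lemma 6.** *Let $p\ge2s$. There are vectors $a_0,a_1,\dots,a_p$ and a family $\mathcal C$ of $s$-subsets of $\{1,\dots,p\}$ with the following properties.*

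*(i) For $j\ge1$, $a_j$ has at most $257$ nonzero entries, each equal to $\pm1$.*

*(ii) $\log|\mathcal C|\ge cs\log(ep/s)$, and $|T\setminus T'|\ge cs$ for distinct $T,T'\in\mathcal C$.*

*(iii) $\sum_{j\in T}a_j=a_0$ for all $T\in\mathcal C$.*

*(iv) If $b\in\mathbb R^p$ has at most $s$ nonzero entries and $\|a_0-\sum_jb_ja_j\|<1/2$, then $\operatorname{supp}b\in\mathcal C$ and every nonzero $b_j$ exceeds $1/2$.*

**Lemma 7.** *Let $S$ be uniform on a set $\mathcal C$ with $|\mathcal C|\ge2$, and let the data have law $\mathbb P_S$. Suppose that some law $\mathbb P_0$ satisfies $\mathrm{KL}(\mathbb P_S\|\mathbb P_0)\le\frac16\log|\mathcal C|$ for all $S$. Then every selector errs with probability at least $1/4$.*

#### 4.2.2 Proof of Theorem 1

**Proposition 1.** *Let $S$ be admissible. There is $C_0=C_0(\gamma,\sigma)\ge1$ such that, with probability at least $1-C/(pN)$,*
$$
R(S)-R_0\le C_0\Psi_s,\qquad R(T)-R_0\ge\tfrac14d(T)^2-C_0\Psi_{|T|}\quad\text{for all admissible }T .
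$$

*Proof.* There are at most $e^{tL_t}$ sets of size $t$, and $tL_t\ge L_1+(t-1)\log N$. So the conclusions of Lemmas 3 and 4 hold for all admissible $T$, except with probability $C\sum_te^{-tL_t}\le C/(pN)$. Write $a=\|P_wr(u)\|_N$.

For $T=S$ we have $d(S)=0$, so some $u$ has $h(u)\le C\sqrt\Psi$. For this $u$ and every $w$, Lemmas 4 and 5 give
$$
\hat F(u,w)-R_0\le(2h(u)+C\sqrt\Psi)a-a^2+C\Psi\le C\Psi .
$$

For general $T$ and any $u$, take the $w$ supplied by Lemma 5. The two inequalities of that lemma give $a\le h(u)+C\sqrt\Psi$. By Lemmas 4 and 3,
$$
\hat F(u,w)-R_0\ge h(u)^2-C\sqrt\Psi\,h(u)-C\Psi\ge\tfrac12h(u)^2-C\Psi\ge\tfrac14d(T)^2-C\Psi.\qquad\square
$$

Now let $\tau^2>16C_0\Psi_s$. Since $\tau\le1$, the set $S$ is admissible. Work on the event of Proposition 1. Every admissible $T'$ with $|T'|\ge s$ satisfies $R(S)-R(T')\le2C_0\Psi_{|T'|}$, so $S$ is accepted. Every admissible $T\ne S$ with $|T|\le s$ satisfies
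$$
R(T)-R(S)\ge\tau^2/4-2C_0\Psi_s>2C_0\Psi_s,
$$
so $T$ is rejected. Hence $\hat S=S$. $\square$

#### 4.2.3 Proof of Theorem 2

In an orthogonal design, the nearest wrong models differ from $S$ in one covariate, and there are few of them. Lemma 6 lets us place exponentially many wrong models at roughly the smallest distance.

In this proof $L=\log(ep/s)$, $q=sL/N$ and $v^2=s\nu^2$. We may assume $N\ge C_1sL$ for a large constant $C_1$. Otherwise, replace $p$ by the largest $p'\ge2s$ for which this holds, and set the remaining curves to zero. Then $q\ge1/(2C_1)$, so the bound for $p'$ implies the bound for $p$.

Put $\theta=C\tau_0$. By hypothesis, $\theta^2$ is at most a small constant. It is also at most a small constant times one of
$$
q,\qquad v\sqrt q,\qquad v^2\sqrt q,\qquad \min\{s(\sqrt L/N)^{\frac{8\gamma+2}{8\gamma+3}},\sqrt q\},\qquad s^2n^{-2\gamma}.
$$
In each case we build hard instances with margin at least $c\theta$.

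**Random designs.** Draw $S$ uniformly from $\mathcal C$, and let $1\le M\le N/(C_1s)$. Each subject independently receives a vector $\zeta$ of random signs of the same dimension as $a_0$, random signs $\eta_{jm}$ for $j\le p$ and $m\le M$, and a vector $z^0\sim\mathcal N(0,I_p)$. Set either $z=z^0$ or $z=(I-\mathbf 1_S\mathbf 1_S^T/s)z^0$.

Consider linear combinations of $\langle a_j,\zeta\rangle$, $z_j$ and $\eta_{jm}$ that involve at most $2s$ indices $j$. They form at most $e^{2sL}$ subspaces of dimension at most $2s(M+2)$. We use the following fact [22, Theorem 4.6.1]. For $N\ge Ck$ independent isotropic sub-Gaussian vectors in $\mathbb R^k$, with probability at least $1-2e^{-cN}$, the empirical second moment of every linear form is within a factor $4$ of its expectation.

Given $S$, this therefore holds for all our combinations on an event $\mathcal E$ of probability at least $15/16$. On $\mathcal E$ it suffices to check (1) and the margin in population form, with a factor $4$ to spare.

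**Cases 1–3.** Take the constant curves $f_j\equiv\theta(\langle a_j,\zeta\rangle+z_j/\sqrt s)$, and $g_j\equiv1$ for $j\in S$. Then (1) holds on $\mathcal E$. Let $g'$ be supported in $T\ne S$ with $|T|\le s$, and put $b_j=\int g'_j$. Its population squared distance from the truth is
$$
\theta^2\Big\|a_0-\sum_jb_ja_j\Big\|^2+\frac{\theta^2}s\operatorname{Var}\langle\mathbf 1_S-b,z\rangle .
$$
If the first term is below $\theta^2/4$, Lemma 6 gives at least $cs$ indices $j\notin S$ with $b_j>1/2$. Each such $z_j$ is standard normal and independent of the other coordinates, so the second term is at least $c\theta^2$. Thus $\tau\ge c\theta$ on $\mathcal E$.

Reveal $\zeta$ to the selector. Apart from independent noise, the data of a subject are then equivalent to
$$
W_j=\theta z_j/\sqrt s+\mathcal N(0,\nu^2)\quad(j\le p),\qquad Y'=\frac\theta{\sqrt s}\sum_{j\in S}z_j+\epsilon .
$$
Let $\kappa=\theta^2/(\theta^2+v^2)$.

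If $\theta^2\le c\max\{q,v\sqrt q\}$, use $z=z^0$. The law of $W$ does not depend on $S$, and
$$
Y'\mid W\sim\mathcal N\Big(\kappa\sum_{j\in S}W_j,\ \sigma^2+(1-\kappa)\theta^2\Big).
$$
Let $\mathbb P_0$ replace this conditional mean by zero. Then
$$
\mathrm{KL}(\mathbb P_S\|\mathbb P_0)\le\frac{N\theta^4}{2\sigma^2(\theta^2+v^2)} .
$$

If $\theta^2\le cv^2\sqrt q$, use the second choice of $z$. Now $Y'=\epsilon$, and $W$ has covariance $s^{-1}(\theta^2+v^2)(I-\kappa\mathbf 1_S\mathbf 1_S^T/s)$ with $\kappa\le1/2$. Let $\mathbb P_0$ omit the rank-one term. Then
$$
\mathrm{KL}(\mathbb P_S\|\mathbb P_0)=\frac N2\big(-\kappa-\log(1-\kappa)\big)\le\frac{N\theta^4}{2v^4}.
$$

Both divergences are at most a small multiple of $Nq=sL$, so Lemma 7 applies. After discarding $\mathcal E^c$, some valid instance has error probability at least $1/8$.

**Case 4.** Take
$$
M=\Big\lfloor\min\Big\{(N/\sqrt L)^{2/(8\gamma+3)},\ \frac N{C_1s}\Big\}\Big\rfloor\ge1 .
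$$
In this case $\theta^2\le cs\sqrt{ML}/N\le csM^{-4\gamma-1}$. With $\chi^4=\theta^2/(sM)$ and random signs $\omega_{jm}$, put
$$
f_j=\theta\langle a_j,\zeta\rangle+\chi\sum_{m\le M}\eta_{jm}\varphi_{m+1},\qquad g_j=\frac12+\chi\sum_{m\le M}\omega_{jm}\varphi_{m+1}\quad(j\in S).
$$
The curves do not depend on $S$ or $\omega$. Fix one realization in $\mathcal E$, taking $z=z^0$. Since $\chi^2M(2M)^{2\gamma}$ is small, (1) holds.

Consider a competitor supported in $T$ as before. If $\|a_0/2-\sum_jb_ja_j\|\ge1/4$, its population squared distance is at least $\theta^2/16$. Otherwise $T\in\mathcal C$, and the indices in $S\setminus T$ contribute at least $csM\chi^4=c\theta^2$. So $\tau\ge c\theta$.

Only $Y$ carries information about $S$. Up to a known shift it equals $\chi^2X\omega+\epsilon$, where $X$ is the $N\times sM$ matrix of the signs $\eta_{jm}$, $j\in S$. On $\mathcal E$ we have $\|X\|^2\le4N$. Let $\mathbb P_0$ omit the term $\chi^2X\omega$, and put $B=\chi^4X^TX/\sigma^2$. With $\omega'$ an independent copy of $\omega$, the second moment of the likelihood ratio gives
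$$
\mathrm{KL}(\mathbb P_S\|\mathbb P_0)\le\log\mathbb Ee^{\omega^TB\omega'}\le\log\mathbb Ee^{\|B\omega\|^2/2}\le\frac{8N^2\theta^4}{\sigma^4sM}.
$$
This is a small multiple of $sL$, and Lemma 7 applies.

**Case 5.** Let $x_1,\dots,x_{s+1}\in\mathbb R^N$ be the first trigonometric basis functions sampled at the points $i/N$. They are orthonormal for $\langle\cdot,\cdot\rangle_N$. Start from constant curves whose values across subjects are
$$
f_1=\theta(x_1+x_2),\qquad f_2=\theta(x_1-x_2),\qquad f_j=\theta x_j\quad(3\le j\le s+1),
$$
with all other curves zero. The function $\psi=1-\cos(2\pi n\,\cdot)$ vanishes on the grid and has integral one. For $k=1,2$, instance $k$ has support $S_k=\{k,3,\dots,s+1\}$ and $g_j\equiv1$ on it. We add $(-1)^k\theta s^{-1}x_2\psi$ to each curve in $S_k$. Condition (1) holds because $\theta\le c\min\{1,sn^{-\gamma}\}$.

Both instances have $\mathcal Ag=\theta(x_1+\sum_{j\ge3}x_j)$ and the same grid values. Every selector therefore errs with probability at least $1/2$ on one of them.

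It remains to check the margin, say in instance 1. A competitor within $\theta/10$ must match the coordinates $x_1,x_3,\dots,x_{s+1}$. So it has support $S_2$, with $\int g_j'>0.9$ and hence $\langle\psi,g_j'\rangle>0$ for $j\in S_2$. Its $x_2$-coordinate is then below $-0.9\theta$, a contradiction. $\square$

In Cases 4 and 5 every single curve satisfies $\|f_j^{(i)}\|_\gamma\le1$, as in [1]. In Cases 1–3 this holds with probability at least $15/16$ when $\tau_0^2\log(pN)\le cs$. In that range, Theorem 2 therefore holds for the smaller class as well.

### 4.3 The FuSSO without eigenvalue conditions

Fix $1\le M<n$. Let $A_j$ and $\tilde A_j$ be the $N\times M$ matrices of true and estimated coefficients, and let $\beta^*_j$ hold the first $M$ coefficients of $g_j$. Put $\Omega(b)=\sum_j\|b_j\|$ and $\Gamma_{jk}=A_j^TA_k/N$. The FuSSO minimizes $\frac12\|Y-\sum_j\tilde A_jb_j\|_N^2+\lambda\Omega(b)$.

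Suppose that, for some $\delta\in(0,1]$ and all $b=(b_k)_{k\in S}$,
$$
\max_{j\notin S}\|\Gamma_{jS}b\|\le(1-\delta)\max_{k\in S}\|\Gamma_{kS}b\|. \tag{3}
$$
This follows from the incoherence bound $\|\Gamma_{jS}\Gamma_{SS}^{-1}\|\le(1-\delta)/\sqrt s$ of [1]. Measure the signal by
$$
\varrho=\min\Big\{\max_{k\in S}\|\Gamma_{kS}(\beta_S^*-b)\|:\ \Omega(b)\le2s,\ b_j=0\text{ for some }j\in S\Big\}.
$$
This is at least $\Lambda_{\min}(\Gamma_{SS})\min_{j\in S}\|\beta_j^*\|/\sqrt s$, but it can be of constant order when $\Gamma_{SS}$ is singular.

**Theorem 3.** *Assume (1) and (3), and let $\log(ep)\le x\le N$. Suppose that*
$$
\frac C\delta\Big\{\sqrt{\frac xN}+s\Big(\frac1n+M^{-2\gamma}+\sqrt{\frac{M+x}{nN}}\Big)\Big\}\le\lambda\le\frac\varrho2,
$$
*where $C$ may also depend on $\sigma_\xi$. Then, with probability at least $1-Ce^{-x}$, every FuSSO solution has support $S$.*

When $s$, $\delta$ and $\varrho>0$ are fixed, it suffices that $M$ and $n$ be large constants and that $\log p=o(N)$. The conditions of [1] require $n$ to grow with both $N$ and $p$. For an example, take constant curves that are orthonormal on $S$ and have inner products at most $1/(2s)$ in absolute value with the other curves, and let $g_j\equiv1$ on $S$. Then $\delta=1/2$ and $\varrho=1$ for every $M$.

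*Proof.* Write $\tilde A_j=A_j+E_j+H_j$, where $H_j$ is the noise. By (1) and Lemma 1, $\|A_j\|_F\le\sqrt N$ and $\|E_j\|_F\le C\sqrt N/n$. Also $Y=A_S\beta_S^*+V+\epsilon$ with $\|V\|_N\le sM^{-2\gamma}$.

Apply Lemma 2 at level $3x$ and take a union bound. With probability at least $1-Ce^{-x}$, for all $j$ and $k$,
$$
\|H_j\|^2\le\frac{C(N+M)}n,\quad \|A_j^TH_k\|^2\le\frac{CN(M+x)}n,\quad \|\tilde A_j\|_F^2\le CN,\quad \|\tilde A_j^T\epsilon\|^2\le CNx .
$$
Hence both $\tilde A_j^T\tilde A_k/N$ and $\tilde A_j^TA_k/N$ lie within $C(1/n+\sqrt{(M+x)/(nN)})$ of $\Gamma_{jk}$. Put $\Delta_j(b)=\tilde A_j^T(Y-\tilde A_Sb)/N$. Since $\Omega(\beta^*)\le s$,
$$
\|\Delta_j(b)-\Gamma_{jS}(\beta_S^*-b)\|\le\delta\lambda/3\qquad\text{for all }j,\text{ whenever }\Omega(b)\le3s. \tag{4}
$$

Let $\hat b$ minimize the objective among vectors supported on $S$ with $\Omega\le3s$. First-order optimality in the direction of $\beta^*_S$, together with (4) and $\Gamma_{SS}\succeq0$, gives
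$$
\lambda(\Omega(\hat b)-s)\le\langle\Delta_S(\hat b),\hat b-\beta_S^*\rangle\le\frac\lambda3(\Omega(\hat b)+s).
$$
So $\Omega(\hat b)\le2s$. The constraint is inactive, and $\|\Delta_k(\hat b)\|\le\lambda$ for $k\in S$. By (4),
$$
\max_{k\in S}\|\Gamma_{kS}(\beta_S^*-\hat b)\|\le(1+\delta/3)\lambda<\varrho,
$$
so no block of $\hat b$ on $S$ vanishes. For $j\notin S$, (3) and (4) give
$$
\|\Delta_j(\hat b)\|\le(1-\delta)(1+\delta/3)\lambda+\delta\lambda/3<\lambda .
$$
Thus $\hat b$, extended by zero, solves the full problem. All solutions share their fitted values and their value of $\Omega$. They therefore vanish off $S$, and the argument above shows that they vanish nowhere on $S$. $\square$

## 5 Conclusion

Support recovery in the FuSSO model is possible under identifiability alone. When $p/s$ is at least a power of $N$, the required squared margin has order $\Psi_s$. For smaller $p\ge2s$, our two rates differ by a factor of at most $1+\log N$. The threshold is a worst case over designs, and particular designs can be easier. We attain it by exhaustive search and do not claim that it is attainable efficiently. Under incoherence the convex FuSSO remains available, with no eigenvalue bound.

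## Supplemental Materials

### Lemmata

**Proof of Lemma 1.** The first claim follows from the orthonormality of $\varphi_1,\dots,\varphi_{n-1}$ on the grid [23, Lemma 1.7]. In complex Fourier coefficients, the grid error at frequency $|k|<n/2$ is $\sum_{l\ne0}\hat f(k+ln)$. By Cauchy–Schwarz, its squared modulus is at most
$$
Cn^{-2\gamma}\sum_{l\ne0}|k+ln|^{2\gamma}|\hat f(k+ln)|^2 .
$$
Summing over $k$ gives the first inequality. The second follows because $c_m\le n^\gamma$ for $m<n$. For the third, use the first and add the tail $m\ge n$, which is at most $c_n^{-2}\|f\|_\gamma\|g\|_\gamma$. $\square$

**Proof of Lemma 2.** Part (a) is Chevet's inequality combined with Gaussian concentration [22]. Part (b) is Lemma 1 of [24]. $\square$

**Proof of Lemma 3.** Let $G'$ be the noise in $Z$. Its columns have entrywise variances $\nu^2/c_m^2\le\mu$, and these sum to at most $Cv^2$. By (2), $v^2\le N\mu$. So Lemma 2 shows that the event
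$$
\mathcal B=\{\|G'\|^2\le CN\mu,\ \|G'\|_F^2\le CNv^2\}
$$
has probability at least $1-3e^{-x}$. By Lemma 1, $\|Z-G'\|_F^2\le CNt$, which gives the bound on $\|Z\|$.

Each $g'$ in the definition of $d(T)$ gives a pair $(u,z)=(c_m\langle g_j',\varphi_m\rangle)_{j\in T,\,m<n}$ with $\|u_j\|^2+\|z_j\|^2\le1$. Every such pair arises in this way. By Lemma 1,
$$
\|\mathcal Ag'-\bar Uu-Zz\|_N\le Ctn^{-\gamma}+\|G'\|\sqrt{t/N}\le C\sqrt\Psi .
$$
This proves the first claim.

If the minimum in $\Psi$ is $\sqrt q$, the last claim follows from $\operatorname{tr}(I-P_w)\le N$. Otherwise $L\le N^2\mu^{2+1/(4\gamma+1)}$. Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $ZZ^T/N$, and put $M=\lceil\mu^{-1/(4\gamma+1)}\rceil$. At most $tM$ columns of $Z$ have $m\le M$. The others have total squared norm at most $CN(tM^{-4\gamma}+v^2)$. Since $w_j\ge\mu$, the Eckart–Young theorem gives
$$
\operatorname{tr}(I-P_w)\le\sum_k\frac{\ell_k}{\ell_k+\mu}\le tM+\frac1\mu\sum_{k>tM}\ell_k\le Ct\mu^{-1/(4\gamma+1)}+\frac{Ctv^2}\Psi .
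$$
Multiply by $x=6tL$. The first term becomes at most $CN^2t^2\mu^2=CN^2\Psi^2$. The second becomes at most $CN^2q^2v^2/\Psi$, which is at most $CN^2\Psi^2$ by (2). $\square$

**Proof of Lemma 4.** The pair $(\epsilon,G)$ is independent of $Z$, and $|\mathcal W|\le e^{4tL}$. So it suffices to treat one $P=P_w$ with failure probability $Ce^{-x}$. Put $K=I-P$, and let $\mathbb E$ denote expectation given $Z$. Then
$$
N(\hat F-R_0-F)=-(\epsilon^TK\epsilon-\sigma^2\operatorname{tr}K)-2\epsilon^TPGu+u^T(G^TPG-\mathbb E\,G^TPG)u+2r(u)^TPe(u).
$$
We bound the four terms in turn, using $\|u\|^2\le t\le x\le6N$.

*First term.* Since $0\preceq K\preceq I$, Lemmas 2(b) and 3 bound it by $C(\sqrt{x\operatorname{tr}K}+x)\le CN\Psi$.

*Second term.* Lemma 2(b) gives $\|\epsilon\|\le C\sqrt N$. Given $\epsilon$, Lemma 2(a) with $k=1$ gives $\|\epsilon^TPG\|\le C\nu\sqrt x\,\|\epsilon\|$. So the term is at most $Cv\sqrt{Nx}\le CN\Psi$.

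*Third term.* Write $Gu=\nu\sum_mc_m^{-1}\Xi_mu_{\cdot m}$, with independent standard Gaussian $N\times t$ matrices $\Xi_m$. Put
$$
D_{ml}=\Xi_m^TP\,\Xi_l-\mathbf 1\{m=l\}(\operatorname{tr}P)I .
$$
For unit vectors $a,a'$, polarization and Lemma 2(b) give $|a^TD_{ml}a'|\le C(\sqrt{Ny}+y)$ except with probability $4e^{-y}$. Take $y=x+2t\log9+2\log(ml)$. A union bound over all $m,l$ and over $1/4$-nets of the unit sphere of size $9^t$ shows that, except with probability $Ce^{-x}$,
$$
\|D_{ml}\|\le C\sqrt{Nx}\,\log(em)\log(el)\quad\text{for all }m,l .
$$
By Cauchy–Schwarz, the term is therefore at most
$$
C\nu^2\sqrt{Nx}\Big(\sum_m\frac{\log(em)}{c_m}\|u_{\cdot m}\|\Big)^2\le Cv^2\sqrt{Nx}\le CN\Psi .
$$

*Fourth term.* A low frequency satisfies $m\le2c_m^2<2v^2/\Psi$. So all the vectors $Pr(u)$ lie in one subspace, determined by $Z$, of dimension $k\le1+2tv^2/\Psi$. Let $\Pi$ project onto it. By Lemma 2(a) and (2),
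$$
\sup_u\|\Pi e(u)\|_N^2\le C(1+v^2)\frac{k+x}N\le C(1+v^2)\,q\Big(1+\frac{v^2}\Psi\Big)\le C\Psi .
$$
Hence the term is at most $CN\sqrt\Psi\,\|Pr(u)\|_N$. $\square$

**Proof of Lemma 5.** Fix $u$, write $r=r(u)$ and $h=h(u)$, and put $\rho_j=1-\|u_j\|^2$. Define
$$
\phi_w(z)=\|r-Zz\|_N^2+\sum_jw_j(\|z_j\|^2-\rho_j).
$$
For $w>0$ this is a ridge objective. Its minimum is $F(u,w)$, and its minimizer $\hat z$ satisfies $r-Z\hat z=P_wr$. If $z$ attains $h$, then
$$
h^2\ge\phi_w(z)\ge F(u,w)+\|Z(z-\hat z)\|_N^2\ge F(u,w)+(\|P_wr\|_N-h)^2 .
$$

For the second claim, relax each constraint to $\|z_j\|^2\le\rho_j+\eta$. By compactness, the relaxed minimum of $\|r-Zz\|_N^2$ is at least $h^2-\Psi$ for small $\eta>0$. The relaxed problem satisfies Slater's condition, so some $w\ge0$ has $\inf_z\phi_w(z)\ge h^2-\Psi$.

Round each $w_j$ up to a positive multiple of $\mu$. This lowers the infimum by at most $t\mu=\Psi$. Next cap each $w_j$ at $N^4\mu$, which is at least $N^3$. This can only increase $-\sum_jw_j\rho_j$. By the resolvent identity it changes $P_w$ by at most $\|Z\|^2/N^4\le Ct/N^3$ in norm. Since $\|r\|_N\le s+Ct\le CN$, the loss in $F$ is at most $Ct/N\le C\Psi$. $\square$

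**Proof of Lemma 6.** Let $\mathbb F$ be the largest finite field of characteristic two with $|\mathbb F|^{192}\le\max\{p/s-1,256^{192}\}$. Then $|\mathbb F|\ge256$, $\log|\mathbb F|\ge c\log(ep/s)$, and $(p-s)/|\mathbb F|^{192}\ge cs$. Put
$$
k=\big\lfloor\tfrac12\min\{s,(p-s)/|\mathbb F|^{192}\}\big\rfloor .
$$
We build a graph on $s$ vertices, with a set of labels at each vertex.

If $k=0$, then $s\le C$. Use no edges, give one vertex $p-s+1$ labels, and give every other vertex one label. Call every labelling consistent.

If $k\ge1$, then $k\ge cs$. By [25, Theorem 1.1] there is a $256$-regular bipartite multigraph on $2k$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt{255}<32$. The labels of a vertex are the words of a Reed–Solomon code over $\mathbb F$ of length $256$, dimension $192$ and distance $65$. Their coordinates are indexed by the edges at that vertex. Add $s-2k$ isolated vertices with one label each. Call a labelling *consistent* if every edge receives the same symbol from both ends.

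The consistent labellings form a vector space of dimension at least $384k-256k=128k$. Suppose that two of them differ on the nonempty vertex set $V$. Every vertex of $V$ then has at least $65$ edges into $V$, so the eigenvalue bound gives
$$
65|V|\le\frac{256|V|^2}{2k}+32|V| .
$$
Hence $|V|\ge k/4$.

In both cases there are at most $p$ pairs (vertex, label). Assign an index $j$ to each pair, and let $\mathcal C$ consist of the consistent labellings. This proves (ii).

The vectors have one coordinate for each vertex and one for each pair (edge, symbol). The vector $a_j$ has a $1$ at its vertex. For each incident edge it also has an entry at the symbol that its label gives that edge. This entry is $+1$ on one side of the bipartition and $-1$ on the other. Unused indices get $a_j=0$, and $a_0$ is the indicator of the vertex coordinates. Properties (i) and (iii) are immediate.

For (iv), the $s$ vertex coordinates force $b$ to use exactly one label per vertex, with weight above $1/2$. An inconsistent edge would then produce a coordinate of absolute value above $1/2$. $\square$

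**Proof of Lemma 7.** This is a form of Fano's inequality. If the data are drawn from $\mathbb P_0$ independently of $S$, the success probability is at most $1/|\mathcal C|$. If the true success probability exceeded $3/4$, data processing would give $\mathrm{kl}(3/4,1/|\mathcal C|)\le\frac16\log|\mathcal C|$, where $\mathrm{kl}$ is the Bernoulli divergence. For $|\mathcal C|=2$ the left side exceeds $0.13$. For $|\mathcal C|\ge3$ it exceeds $\frac34\log|\mathcal C|-0.57$. Either way we have a contradiction. $\square$

### Proof of Corollary 2

Since $\bar\tau\le1$, the hypothesis makes $sL_s/N$ small. By Lemma 2(b), which extends to trace-class $K$, condition (1) fails with probability at most $2pe^{-cN}$.

Fix $T\ne S$ with $|T|\le s$. Let $\Sigma$ be the covariance of $X=(\langle f_j,\varphi_m\rangle/c_m)_{j\in S\cup T,\,m\ge1}$, and let $\hat\Sigma$ be its sample version. Put $M=\lfloor cN/s\rfloor\ge1$ and $\kappa=M^{-4\gamma-1}$. As in Lemma 3, $\operatorname{tr}\Sigma(\Sigma+\kappa I)^{-1}\le4sM$.

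We use the following bound from [26]. If a centered Gaussian vector has covariance $B$ with $\|B\|\le1$, and if $y\ge1$ and $\operatorname{tr}B+y\le N$, then its sample covariance is within $C\sqrt{(\operatorname{tr}B+y)/N}$ of $B$ with probability at least $1-e^{-y}$. Applied to $(\Sigma+\kappa I)^{-1/2}X$, it gives $\hat\Sigma\succeq(\Sigma-\kappa I)/2$ except with probability $e^{-cN}$.

For each competitor, $\sum_j\langle f_j,g_j-g_j'\rangle$ is a linear form in $X$ whose coefficient vector has squared norm at most $4s$. A union bound over $T$ therefore gives
$$
\tau^2\ge\bar\tau^2/2-2s\kappa\ge\bar\tau^2/2-Cs/N,
$$
where the last step uses $s\le N^{4\gamma/(4\gamma+1)}$. The total failure probability is at most $Ce^{-cN}\le C/(pN)$. Now apply Theorem 1 conditionally on the curves. $\square$
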